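\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\makeatletter
\renewcommand\paragraph{\@startsection{paragraph}{4}{\z@}%
  {1.5ex \@plus .5ex \@minus .2ex}{.7ex \@plus .2ex}%
  {\normalfont\normalsize\bfseries}}
\makeatother

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\WG}{\widetilde{\mathcal{G}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\Per}{Per}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
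\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Noise stability for ranking-based voting]{Noise stability for ranking-based voting:
Scoring rules are stablest under order-respecting errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose each voter in a large election fills out a ranked ballot twice, with errors. We ask which voting rule makes the two outcomes agree best. We assume that voters are independent and identically distributed, that a voter's two ballots are exchangeable, that the candidates to be ranked form a slate of statistically interchangeable members, and that the errors are {\em order-respecting}. This class includes Mallows noise in the Kendall and footrule metrics and reversible walks on the basic and generalized ballot graphs of Duchin and Tapp; ballots may be complete, partial, or tied. We prove that at every noise level, as the electorate grows, a positional scoring rule minimizes the expected Kendall distance between the two output rankings among all neutral rules with no dominant voter. Among anonymous rules it is asymptotically the only minimizer, up to reversal. For choosing one winner, the same scores are optimal among anonymous neutral rules to leading order as the noise vanishes. For complete ballots, fully symmetric candidates, and positive semidefinite noise, Borda is the stablest neutral rule that uses only head-to-head totals. The proofs rest on a spectral theorem of Aldous type: the statistic that distinguishes members of the slate and best survives the noise is always positional.
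\end{abstract}

\maketitle

\section{Introduction}

Since Borda and Condorcet, rules for counting ranked ballots have been divided into those that use positions and those that use pairwise comparisons. Duchin and Tapp \cite{DT} recently gave both viewpoints a geometry that accommodates the truncated ballots of real elections. They embed ballots in Borda coordinates and in head-to-head coordinates, and they realize the resulting distances $d_B$ and $d_H$ on graphs whose edges are small edits to a ballot. Their purpose is to describe an electorate. But a geometry on ballots also says which mistakes are small, and so it poses a question about voting rules. If voters are apt to cast a ballot near the one they intended, which rule is least disturbed?

For two candidates the answer is the Majority is Stablest theorem \cite{MOO}. With more candidates, one might expect the answer to follow the geometry, so that errors measured in Kendall distance would favor Kemeny's rule, which is the Kendall median. We show that under a mild condition on the errors, met by Mallows noise in both geometries, the stablest rule is always positional.

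Here is the model. Each of $n$ independent voters casts two ballots, with the same symmetric joint law for every voter. We focus on a {\em slate} $\A$ of $r$ candidates who play interchangeable roles in this law. Races within such a slate are close, so errors affect them even when $n$ is large. Taking $\A$ to be the whole field gives impartial culture, but $\A$ can also be one party's list in a strongly polarized electorate. We call the noise {\em order-respecting} if, roughly, the second ballot is at least as likely to repeat a comparison made on the first as to exchange the two names involved (Definition~\ref{D:noise}).

A rule ranks the slate once from the first ballots and once from the second. Its {\em instability} is the expected Kendall distance between the two outputs. We prove that, as $n\to\infty$ with the candidates fixed, the least instability of a neutral rule with no dominant voter is
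\[
\binom r2\,\frac{\arccos\rho}{\pi},
\]
where $\rho$ is an eigenvalue of the noise acting on a single ballot. The corresponding eigenfunctions assign points to positions, and ranking by total points attains the minimum.

The reason is as follows. For one pair of candidates, the stablest decision is the sign of a sum over voters of the best-preserved statistic that distinguishes the two. Decisions optimized pair by pair might be expected to form cycles. For order-respecting noise they never do, because the optimal statistic for $a$ against $b$ has the form $s_a-s_b$.

\subsection{Contributions}

All of the results below concern order-respecting noise.
\begin{itemize}
\item {\bf The slowest statistic is positional.} Among functions of a ballot that average to zero over relabelings of the slate, the top eigenspace of the noise is spanned by a single system of scores. These scores strictly decrease down the ballot (Theorem~\ref{T:spectral}).
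\item {\bf The stablest ranking rule.} That scoring rule is asymptotically optimal at every noise level among neutral rules with no dominant voter (Theorem~\ref{T:main}). Among anonymous neutral rules it is asymptotically unique up to reversal (Theorem~\ref{T:unique}). When all $m\ge3$ candidates are interchangeable, every anonymous neutral Condorcet-consistent rule is strictly less stable (Corollary~\ref{C:condorcet}).
\item {\bf Winners and pairwise rules.} Electing the top scorer is optimal among anonymous neutral rules to leading order as $\rho\to1$ (Theorem~\ref{T:winner}). For complete ballots, interchangeable candidates, and positive semidefinite noise, the stablest neutral rule based on head-to-head totals is Borda, whatever the details of the noise (Theorem~\ref{T:borda}).
\item {\bf Which scores arise.} With all candidates interchangeable, every strictly decreasing score vector is optimal for some walk on complete ballots. For walks on partial or tied ballots, only the {\em averaged} convention can be optimal independently of the distribution of ballot shapes (Section~\ref{S:scores}).
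\end{itemize}

\subsection{Related work}

\paragraph{Noise stability of voting}
Kalai \cite{Kalai} connected noise stability with Condorcet's paradox, and Mossel, O'Donnell and Oleszkiewicz \cite{MOO} proved that majority is stablest. The analogous question for plurality leads to a Gaussian partition problem \cite{IM,HT,SB}, whose surface-area version was solved by Milman and Neeman \cite{MN-bubble}. The closest work on ranked ballots is by Heilman \cite{Heilman}, who conjectures that Borda is the stablest single-winner rule subject to the Condorcet loser criterion, and proves a case with three candidates. There a corrupted ballot is redrawn from scratch. All statistics of a ballot then decay at the same rate, so the noise cannot distinguish one scoring rule from another. We do not address that conjecture. We use the theorems of \cite{MOO}, \cite{Borell,MN-robust} and \cite{MN-bubble} as tools.

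\paragraph{Local errors in rankings}
Procaccia, Rosenschein and Kaminka \cite{PRK} bound the worst-case robustness of familiar rules to adjacent swaps. A separate literature treats ballots as noisy observations of one true ranking; under the model of Mallows \cite{Mallows}, maximum likelihood gives Kemeny's rule \cite{Young88}. Our monotonicity condition is the ``decreasing in transposition'' property of Hollander, Proschan and Sethuraman \cite{HPS}, and is closely related to the swap-increasing distances of \cite{CPS}. To our knowledge, no earlier result identifies a stablest rule under Mallows noise or under local moves.

\paragraph{Spectra of walks on rankings}
Bacher \cite{Bacher} showed that the spectral gap of the adjacent-transposition walk is that of a single card, and the cosine eigenfunction is central in \cite{Wilson}. Aldous conjectured the same for every weighted set of transpositions, and this was proved in \cite{CLR}. Theorem~\ref{T:spectral} extends the adjacent case in another direction, to ballots that change shape and to kernels that are not built from transpositions. Its proof combines the classical reflection principle with the Perron--Frobenius theorem.

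\paragraph{Scoring rules and conventions}
Young \cite{Young75} characterized scoring rules by consistency across electorates; here they arise by optimization. For truncated ballots, Duchin and Tapp \cite{DT} found that shortest paths built from their local moves fit the pessimistic Borda convention and not the averaged one. Random walks on the same moves turn out to favor the averaged convention.

\section{Ballots, noise, and the slowest statistic}

\subsection{Ballots and their graphs}

We recall the constructions of \cite{DT}. Let $\C$ be a set of $m$ candidates. A {\em generalized ballot} is an ordered partition of $\C$ into tied groups. It is {\em partial} if only its last group may have several members, and {\em complete} if it has no ties. We count the empty ballot, on which everyone is tied, as partial. Throughout, $\Omega$ is the set of all complete ballots, of all partial ballots, or of all generalized ballots.

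Set $h_{ab}(\sigma)=1,0,-1$ according as $\sigma$ ranks $a$ above, level with, or below $b$. The {\em pessimistic} Borda score of $a$ is the number of candidates below $a$, and the {\em averaged} score adds half the number of others tied with $a$. The distance $d_H$ is half the $L^1$ distance between vectors $(h_{ab})$ indexed by unordered pairs. The distance $d_B$ is half the $L^1$ distance between score vectors, in either convention. On complete ballots these are Kendall tau and half the Spearman footrule.

A {\em swap} exchanges two adjacent untied candidates and has length $1$. A {\em merge} unites adjacent groups of sizes $i$ and $j$ and has length $ij/2$; its inverse is a {\em split}. The graph on complete ballots uses swaps. The {\em ballot graph} $\G_m$ on partial ballots uses swaps and merges of the last two groups. The {\em generalized ballot graph} $\WG_m$ uses all merges.

Fix a slate $\A\subseteq\C$ with $r=|\A|\ge2$. The symmetric group $S_\A$ acts on $\Omega$ by relabeling, and we call the orbit of a ballot its {\em shape}. A shape records the whole ballot except which member of the slate occupies which of the slate's places. For $a\ne b$ in $\A$, let $\sigma^{ab}$ be $\sigma$ with the names $a,b$ exchanged, and let $\Omega_{ab}$ be the set of ballots ranking $a$ strictly above $b$.

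\subsection{Order-respecting noise}

\begin{definition}[\textbf{Order-respecting noise}]\label{D:noise}
A probability distribution $p$ on $\Omega\times\Omega$ is {\em order-respecting} on $\A$ if the following hold for all distinct $a,b\in\A$.
\begin{enumerate}
\item[(N1)] $p(\sigma,\tau)=p(\tau,\sigma)>0$, and $p(g\sigma,g\tau)=p(\sigma,\tau)$ for all $g\in S_\A$.
\item[(N2)] $p(\sigma,\tau)\ge p(\sigma,\tau^{ab})$ whenever $\sigma,\tau\in\Omega_{ab}$.
\item[(N3)] The inequality in (N2) is strict when $\sigma=\tau$, and the pairs for which it is strict form a connected graph on $\Omega_{ab}$.
\end{enumerate}
We write $\mu$ for the marginal of $p$ and define the {\em noise operator} on $L^2(\mu)$ by
\[
Kf(\sigma)=\frac1{\mu(\sigma)}\sum_\tau p(\sigma,\tau)f(\tau).
\]
\end{definition}

By (N1), the condition in (N2) is symmetric in $\sigma$ and $\tau$. Also $K$ is self-adjoint and commutes with $S_\A$, and its eigenvalues on mean-zero functions lie in $(-1,1)$. Condition (N3) is a nondegeneracy requirement. It excludes, for example, noise that either copies a ballot or redraws it from scratch, when $m\ge3$.

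\begin{proposition}\label{P:examples}
Let $d$ be $d_H$ or $d_B$, and let $0<q<1$. Each of the following is order-respecting, with $K$ positive semidefinite.
\begin{enumerate}
\item[(a)] {\em Mallows noise:} $p(\sigma,\tau)\propto w(\sigma)w(\tau)q^{d(\sigma,\tau)}$, for any positive $S_\A$-invariant weight $w$.
\item[(b)] {\em Two attempts:} a hidden ballot $\pi$ has any positive $S_\A$-invariant law $\nu$, and the two cast ballots are drawn independently from the distribution $M(\pi,\sigma)\propto q^{d(\pi,\sigma)}$.
\item[(c)] {\em Walks:} a reversible continuous-time walk on the graph of $\Omega$ has positive $S_\A$-invariant rates on all edges. The first ballot is stationary, and the second is reached from it after an independent time $T>0$, which may be random.
\end{enumerate}
\end{proposition}

In (b), the law $\nu$ can be a mixture of blocs with very different views of the slate and its rivals. In (c), an exponential time gives the geometric number of swaps used for the synthetic elections of \cite{DT}.

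\begin{proof}
Condition (N1) is clear in each case. For reals $x\ge x'$ and $y\ge y'$, the quantity
\[
|x-y'|+|x'-y|-|x-y|-|x'-y'|
\]
is twice the length of $[x',x]\cap[y',y]$. Let $\sigma,\tau\in\Omega_{ab}$. Applying this to $h_{ac}\ge h_{bc}$ for each third candidate $c$ gives $d_H(\sigma,\tau^{ab})\ge d_H(\sigma,\tau)+1$. Applying it to the Borda scores of $a$ and $b$ gives $d_B(\sigma,\tau^{ab})\ge d_B(\sigma,\tau)$. The latter is strict if $\sigma=\tau$, or if $\sigma$ is complete with $a$ first and $b$ last. This proves (N2) and (N3) for (a). The kernel $q^d$ is positive semidefinite because it is a product of one-dimensional kernels $q^{|x-y|/2}$.

For (b), put $D_\pi(\sigma)=M(\pi,\sigma)-M(\pi,\sigma^{ab})$. Pairing $\pi$ with $\pi^{ab}$ gives
\[
p(\sigma,\tau)-p(\sigma,\tau^{ab})=\sum_{\pi\in\Omega_{ab}}\nu(\pi)D_\pi(\sigma)D_\pi(\tau).
\]
For $\sigma,\tau\in\Omega_{ab}$, every term is nonnegative, and a complete $\pi$ with $a$ first and $b$ last contributes a positive term. The kernel is a Gram matrix, so it is positive semidefinite.

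For (c), write $k(\sigma,\tau)$ for the rates and $Lf(\sigma)=\sum_\tau k(\sigma,\tau)(f(\sigma)-f(\tau))$. Then $K=\EE e^{-TL}$ is positive semidefinite. Call $f$ {\em $ab$-odd} if $f(\sigma^{ab})=-f(\sigma)$. Such a function vanishes when $a,b$ are tied and is determined by its values on $\Omega_{ab}$. An edge leaving $\Omega_{ab}$ from $\sigma$ either ties $a$ with $b$ or ends at $\sigma^{ab}$. So $-L$ acts on $ab$-odd functions by a matrix indexed by $\Omega_{ab}$ with off-diagonal entries $k(\sigma,\tau)\ge0$.

The graph on $\Omega_{ab}$ is connected: split any ballot until it is complete, and join two complete ballots by swapping only pairs on which they disagree. (In $\WG_m$ a swap is a merge followed by a split.) Hence $K$ acts on $ab$-odd functions by a matrix with positive entries. Those entries are $(p(\sigma,\tau)-p(\sigma,\tau^{ab}))/\mu(\sigma)$.
\end{proof}

From now on $p$ is order-respecting on $\A$.

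\subsection{The slowest statistic is positional}

\begin{definition}[\textbf{Scoring systems}]
A {\em scoring system} is a family of functions $s_a:\Omega\to\R$, for $a\in\A$, such that $\sum_a s_a=0$ and $s_{ga}(g\sigma)=s_a(\sigma)$ for all $g\in S_\A$. It is {\em strict} if $s_a>s_b$ on $\Omega_{ab}$.
\end{definition}

Thus $s_a(\sigma)$ depends only on the shape of $\sigma$ and the place of $a$ in it. When $\A=\C$, this is an ordinary score vector for complete ballots, and one score vector per length for partial ballots. The normalization $\sum_a s_a=0$ does not affect who outscores whom.

Let $\Pi$ be the operator that averages a function over $S_\A$, and put $H=\ker\Pi$. We define $\rho$ to be the largest absolute value of an eigenvalue of $K$ on $H$.

\begin{theorem}[The slowest statistic]\label{T:spectral}
We have $0<\rho<1$. Up to a positive factor, there is exactly one strict scoring system $s$ consisting of eigenfunctions of $K$. Its eigenvalue is $\rho$, and its members span the $\rho$-eigenspace in $H$, which has dimension $r-1$. Every other eigenvalue on $H$ has absolute value less than $\rho$.
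\end{theorem}

\begin{proof}
The $ab$-odd functions form a $K$-invariant subspace of $H$. On it, $K$ acts by the matrix
\[
\frac{p(\sigma,\tau)-p(\sigma,\tau^{ab})}{\mu(\sigma)},\qquad \sigma,\tau\in\Omega_{ab}.
\]
By (N2) and (N3) this matrix is nonnegative and irreducible, with positive diagonal. The Perron--Frobenius theorem gives a simple eigenvalue $\rho'>0$ that exceeds all others in absolute value. It also gives a unique $ab$-odd eigenfunction $\varphi_{ab}$ of norm one that is positive on $\Omega_{ab}$. By symmetry and uniqueness, $\rho'$ is the same for all pairs, $\varphi_{ga,gb}(g\sigma)=\varphi_{ab}(\sigma)$, and $\varphi_{ba}=-\varphi_{ab}$.

For a function $f$, write $f^{ab}(\sigma)=f(\sigma^{ab})$. A nonzero eigenfunction $f\in H$ is not $S_\A$-invariant, so some $f-f^{ab}$ is a nonzero $ab$-odd eigenfunction with the same eigenvalue. Therefore $\rho=\rho'$, and all other eigenvalues on $H$ are smaller in absolute value.

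Next, suppose $f\in H$ has eigenvalue $\rho$ and is orthogonal to every $\varphi_{ab}$. Then $f-f^{ab}$ is a multiple of $\varphi_{ab}$ and is also orthogonal to it, so it vanishes. Thus $f$ is invariant, which forces $f=0$. So the $\varphi_{ab}$ span the eigenspace.

The main point is that, for distinct $a,b,c\in\A$, the function
\[
\chi=\varphi_{ab}+\varphi_{bc}+\varphi_{ca}
\]
vanishes. It has eigenvalue $\rho$ and changes sign under each transposition of $a,b,c$. Being $ab$-odd, it is a multiple of $\varphi_{ab}$. Choose $\sigma$ ranking $a$ above both $b$ and $c$. Then $\varphi_{ab}$ is positive at both $\sigma$ and $\sigma^{bc}$, while $\chi(\sigma^{bc})=-\chi(\sigma)$. So the multiple is zero.

Now set $\varphi_{aa}=0$ and $s_a=\frac1r\sum_{c\in\A}\varphi_{ac}$. Then $s_a-s_b=\varphi_{ab}$, so $s$ is a strict scoring system that spans the eigenspace. That span is a nonzero quotient of the standard representation of $S_\A$, so it has dimension $r-1$. If $s'$ is another strict scoring system of eigenfunctions, then $s'_a-s'_b$ is an $ab$-odd eigenfunction that is positive on $\Omega_{ab}$. By Perron--Frobenius it is a positive multiple of $\varphi_{ab}$, and by symmetry the multiple is the same for all pairs.
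\end{proof}

\begin{remark}
The scores can be computed by following one candidate. For complete ballots with $\A=\C$, they form the second eigenvector of the $m\times m$ matrix whose $(i,j)$ entry is the probability that the candidate ranked $i$th on the first ballot is ranked $j$th on the second.
\end{remark}

\section{The stablest rules}

\subsection{Ranking the slate}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with law $p$, and write $X,Y\in\Omega^n$ for the two elections.

\begin{definition}[\textbf{Rules and instability}]
A {\em ranking rule} $F_n$ assigns to each $x\in\Omega^n$ a lottery over strict rankings of $\A$. It is {\em neutral} if it commutes with $S_\A$, and {\em anonymous} if it ignores the order of the voters. Its {\em instability} is
\[
\Delta(F_n)=\EE\, d_H\bigl(F_n(X),F_n(Y)\bigr),
\]
with the two lotteries drawn independently.
\end{definition}

Lotteries allow ties to be broken neutrally. The {\em $s$-rule} ranks the slate by the totals $\sum_i s_a(x_i)$ for the scores of Theorem~\ref{T:spectral}, breaking ties uniformly at random.

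Let $f_{ab}(x)\in[-1,1]$ be the probability that $F_n(x)$ puts $a$ above $b$, minus the probability of the opposite. Then
\begin{equation}\label{E:pairs}
\Delta(F_n)=\sum_{\{a,b\}\subseteq\A}\frac{1-\langle f_{ab},K^{\otimes n}f_{ab}\rangle}{2}.
\end{equation}
For a neutral rule, $f_{ab}$ changes sign when $a$ and $b$ are exchanged on all ballots.

As with two candidates, we must exclude rules that copy a single voter. Write $D_if=f-\EE_if$, where $\EE_i$ averages over the $i$th ballot. A sequence $(F_n)$ has {\em no dominant voter} if either $\max_i\|D_if_{ab}\|_2\to0$ for all $a,b$, or each $F_n$ is invariant under a transitive group of permutations of the voters. This covers all anonymous rules, and also two-tier systems with identical districts.

\begin{theorem}[Scoring rules are stablest]\label{T:main}
For order-respecting noise, every sequence of neutral ranking rules with no dominant voter satisfies
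\[
\liminf_{n\to\infty}\Delta(F_n)\ \ge\ \binom r2\frac{\arccos\rho}{\pi}.
\]
The instability of the $s$-rule converges to the right-hand side.
\end{theorem}

We need two standard results. On a finite product probability space, let $U_\eta$ be the operator that keeps each coordinate with probability $\eta$ and resamples it otherwise, and put $\Stab_\eta(g)=\langle g,U_\eta g\rangle$.
\begin{itemize}
\item {\em Majority is Stablest} \cite[Theorem 4.4]{MOO}. Fix $\eta\in(0,1)$ and a positive lower bound on the atoms of the factors. If $g$ has mean zero and values in $[-1,1]$, then $\Stab_\eta(g)\le\frac2\pi\arcsin\eta+o(1)$, uniformly as $\max_i\|D_ig\|_2\to0$.
\item {\em Hypercontractivity} \cite[Chapter 10]{OD}. For $\eta<1$ there is $q>2$, depending only on $\eta$ and $\mu$, such that $\|U_\eta g\|_q\le\|g\|_2$ on $(\Omega^n,\mu^n)$ for all $n$.
\end{itemize}
The first does not apply directly, since the shapes of the ballots may be better preserved than any statistic in $H$. We will condition on the shapes. We must then check that the shapes do not single out a dictator.

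\begin{proof}
Under the $s$-rule, the normalized score differences between $a$ and $b$ in the two elections converge to standard Gaussians with correlation $\rho$. Their signs differ with probability $\arccos(\rho)/\pi$, which proves the second claim.

For the first claim, fix $a,b$ and write $f=f_{ab}$. By \eqref{E:pairs} it suffices to show that $\limsup\langle f,K^{\otimes n}f\rangle\le\frac2\pi\arcsin\rho$. Choose an orthonormal eigenbasis of $K$ that contains the constant $1$, with each member either $S_\A$-invariant or in $H$. Its tensor products diagonalize $K^{\otimes n}$ and $U_\eta$. Let $\kappa<1$ bound the absolute values of the eigenvalues of $K$ on mean-zero functions.

Fix $\delta\in(0,1)$, and put $U=U_{1-\delta}$ and $g=U^2f$. A basis product with $j$ nonconstant factors has eigenvalue $(1-\delta)^j$ under $U$, so
\[
\bigl|\langle f,K^{\otimes n}f\rangle-\langle g,K^{\otimes n}g\rangle\bigr|
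\le\sup_j\kappa^j\bigl(1-(1-\delta)^{4j}\bigr)\le\frac{4\delta}{1-\kappa}.
\]
Let $Q=\Pi+\rho(I-\Pi)$. On each basis vector, the eigenvalue of $Q$ is at least the absolute value of the eigenvalue of $K$. Hence
\[
\langle g,K^{\otimes n}g\rangle\le\langle g,Q^{\otimes n}g\rangle=\EE_\omega\Stab_\rho(g_\omega).
\]
Here $\omega$ is the list of the $n$ shapes and $g_\omega$ is the restriction of $g$ to elections with those shapes. Given $\omega$, the ballots are independent and uniform on orbits of size at most $r!$. Exchanging $a$ and $b$ preserves this conditional law and negates $g$. So $g_\omega$ has mean zero, and its values lie in $[-1,1]$.

Let $I_i(\omega)=\|D_ig_\omega\|_2^2$, computed under the conditional law. Since $\EE_ig$ does not depend on ballot $i$, we have $I_i(\omega)\le\EE[(D_ig)^2\mid\omega]$. Jensen's inequality and hypercontractivity give
\[
\EE\sum_iI_i^{q/2}\le\sum_i\|D_ig\|_q^q\le\sum_i\|D_iUf\|_2^q
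\le\frac1\delta\max_i\|D_iUf\|_2^{q-2}.
\]
The last step uses $\sum_i\|D_iUf\|_2^2\le\sup_j j(1-\delta)^{2j}\le1/\delta$. The maximum on the right tends to zero. Indeed $\|D_iUf\|_2\le\|D_if\|_2$ always holds, and under transitive symmetry $\|D_iUf\|_2^2\le1/(\delta n)$.

Thus $\max_iI_i(\omega)\to0$ in probability. Applying Majority is Stablest to $g_\omega$ gives $\limsup\EE_\omega\Stab_\rho(g_\omega)\le\frac2\pi\arcsin\rho$. Finally let $\delta\to0$.
\end{proof}

\subsection{Gaussian limits and uniqueness}

An anonymous rule depends only on how often each ballot was cast. More generally, let $\psi:\Omega\to\Z^l$ be equivariant for a linear action of $S_\A$, and consider rules that depend only on the {\em tally} $\sum_i\psi(x_i)$.

Let $\Lambda$ be the lattice generated by the differences $\psi(\sigma)-\psi(\tau)$, and let $W$ be its span. Give $W$ the inner product in which $\psi(X_1)$ has identity covariance, so that $S_\A$ acts orthogonally. Let $C$ be the cross-covariance of $\psi(X_1)$ and $\psi(Y_1)$. By (N1), it is self-adjoint, commutes with $S_\A$, and has norm less than one. Let $Z,Z'$ be jointly Gaussian standard vectors in $W$ with cross-covariance $C$.

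Tallies lie in a coset of $\Lambda$. We extend a rule to the whole coset by using the uniform lottery at unattainable points. For a function $f_n$ on the coset and $z\in W$, let $\tilde f_n(z)$ be its value at the coset point nearest to $n\EE\psi(X_1)+\sqrt n\,z$. This construction commutes with $S_\A$, up to null sets.

\begin{lemma}\label{L:limit}
Let $f_n$ be uniformly bounded functions of the tally. Every subsequence has a further subsequence along which $\tilde f_n$ converges weak-$*$ in $L^\infty(W)$, say to $\Phi$. Along it,
\[
\EE f_n(X)f_n(Y)\to\EE\,\Phi(Z)\Phi(Z').
\]
Moreover $\EE[f_n(X)\sgn\ell(Z_n)]\to\EE[\Phi(Z)\sgn\ell(Z)]$ for each nonzero linear functional $\ell$, where $Z_n$ is the centered tally of $X$ divided by $\sqrt n$.
\end{lemma}

\begin{proof}
The subsequence exists by weak-$*$ compactness. Since $p>0$, differences of support points of $(\psi(X_1),\psi(Y_1))$ generate $\Lambda\times\Lambda$. Spread each of the two normalized tallies uniformly over its rescaled Voronoi cell. By the lattice local limit theorem \cite[Section 22]{BR} and Scheff\'e's lemma, the resulting pair converges to $(Z,Z')$ in total variation. So $\EE f_n(X)f_n(Y)=\EE\tilde f_n(Z)\tilde f_n(Z')+o(1)$. The density of $(Z,Z')$ is an $L^1$ limit of finite sums of product functions, and the first claim follows. The second follows in the same way, since the cells meeting $\ker\ell$ have vanishing total mass.
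\end{proof}

We use Borell's inequality \cite{Borell}, with the equality case due to Mossel and Neeman \cite{MN-robust}. For $\Phi:\R^d\to\R$, write $\Stab_\eta(\Phi)=\EE\,\Phi(\xi)\Phi(\xi')$, where $\xi,\xi'$ are standard Gaussian vectors with cross-covariance $\eta I$. If $0<\eta<1$ and $\Phi$ has mean zero and values in $[-1,1]$, then $\Stab_\eta(\Phi)\le\frac2\pi\arcsin\eta$. Equality holds only if $\Phi=\sgn\langle v,\cdot\rangle$ almost everywhere, for some $v\ne0$. (A maximizer takes values $\pm1$ by strict convexity, so the equality case for sets suffices.)

We say that $F_n$ is {\em asymptotic to $G_n$ up to reversal} if, after replacing $G_n$ by its reverse for some values of $n$, we have $\PP(F_n(X)=G_n(X))\to1$.

\begin{proposition}\label{P:gauss}
Suppose $W=W_0\oplus W_1\oplus W_2$ is an orthogonal decomposition preserved by $S_\A$ and $C$, such that
\begin{itemize}
\item $S_\A$ acts trivially on $W_0$;
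\item $W_1$ is the standard representation $\{(z_a)_{a\in\A}:\sum_az_a=0\}$, and $C=\eta I$ on $W_1$ with $0<\eta<1$;
\item $C$ has norm less than $\eta$ on $W_2$.
\end{itemize}
Then neutral ranking rules based on the tally satisfy $\liminf\Delta(F_n)\ge\binom r2\arccos(\eta)/\pi$. If $\Delta(F_n)$ converges to this value, then $F_n$ is asymptotic, up to reversal, to the rule that sorts the $W_1$-coordinates $z_a$ of the centered tally.
\end{proposition}

\begin{proof}
Pass to a subsequence along which Lemma~\ref{L:limit} applies to every $f_{ab}$. Let $\Phi$ be the limit of $\tilde f_{ab}$. It has values in $[-1,1]$ and is negated by the transposition $(a\,b)$.

Diagonalize $C$ on each summand, with eigenvalues $\kappa_j$, and expand $\Phi$ in orthonormal Hermite polynomials. For a multi-index $\alpha$, let $|\alpha|'$ be its total degree in the variables of $W_1\oplus W_2$. Then
\begin{equation}\label{E:fiber}
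\EE\,\Phi(Z)\Phi(Z')=\sum_\alpha\hat\Phi(\alpha)^2\prod_j\kappa_j^{\alpha_j}
\le\sum_\alpha\hat\Phi(\alpha)^2\eta^{|\alpha|'}
=\EE\Stab_\eta\bigl(\Phi(Z_0,\cdot)\bigr),
\end{equation}
where $Z_0$ is the $W_0$-component of $Z$. Because $(a\,b)$ fixes $W_0$, almost every $\Phi(z_0,\cdot)$ has mean zero. Borell's inequality bounds \eqref{E:fiber} by $\frac2\pi\arcsin\eta$, and \eqref{E:pairs} gives the lower bound.

Suppose the bound is attained. Equality in \eqref{E:fiber} forces $\hat\Phi(\alpha)=0$ whenever $\alpha$ involves $W_0$ or $W_2$. So $\Phi$ is a function on $W_1$, and equality in Borell's inequality makes it $\sgn\langle v,\cdot\rangle$. The transposition negates $v$, so $\Phi=\pm\sgn(z_a-z_b)$. By neutrality the sign is the same for all pairs. The second part of Lemma~\ref{L:limit} now shows that, with probability tending to one, $F_n$ orders every pair as $\pm(z_a-z_b)$ does. Every subsequence has a further subsequence of this kind, which proves the claim.
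\end{proof}

\begin{theorem}[Uniqueness]\label{T:unique}
If anonymous neutral ranking rules satisfy $\Delta(F_n)\to\binom r2\arccos(\rho)/\pi$, then $F_n$ is asymptotic to the $s$-rule up to reversal.
\end{theorem}

\begin{proof}
Take $\psi(\sigma)$ to be the indicator vector of $\sigma$. The linear functionals on $W$ are the mean-zero functions on $\Omega$, with the $L^2(\mu)$ norm, and under this identification $C=K$. Let $W_0$ be the invariant functions of mean zero, $W_1$ the span of the $s_a$, and $W_2$ the rest of $H$. Theorem~\ref{T:spectral} verifies the hypotheses of Proposition~\ref{P:gauss} with $\eta=\rho$. The coordinate $z_a$ is a positive multiple of the total score of $a$.
\end{proof}

Reversing the output never changes the instability, so that ambiguity is unavoidable. Recall that a rule is {\em Condorcet-consistent} if a candidate who beats every other head-to-head is always ranked first.

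\begin{corollary}\label{C:condorcet}
Let $\A=\C$ and $m\ge3$. Every sequence of anonymous, neutral, Condorcet-consistent ranking rules has $\liminf\Delta(F_n)>\binom m2\arccos(\rho)/\pi$. In particular this holds for Kemeny's rule with uniform tie-breaking.
\end{corollary}

\begin{proof}
We use a classical profile of Fishburn (see \cite[Chapter 9]{Moulin}): six ballots $abc$, three $cab$, four $bac$ and four $bca$, each followed by the remaining candidates in a fixed order. Here $a$ beats every rival head-to-head. If $s_1>s_2>s_3$ are the top scores on a complete ballot, then $b$ outscores $a$ by $2s_1-s_2-s_3>0$, and $a$ outscores $c$ by $3s_1+3s_2-6s_3>0$.

Margins and score differences are linear in the tally and have mean zero. So these strict inequalities define a nonempty open cone in $W$, which has positive limiting probability. On that event $a$ is a Condorcet winner who is ranked first by neither the $s$-rule nor its reverse. By Theorems~\ref{T:main} and~\ref{T:unique}, the latter applied along subsequences, the lower limit exceeds the optimum.
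\end{proof}

\subsection{Choosing one winner}

A {\em winner rule} outputs a lottery over $\A$, with neutrality and anonymity defined as before. Put
\[
c_r=\frac1{\sqrt\pi}\,\EE\max(\xi_1,\dots,\xi_r)
\]
for independent standard Gaussians $\xi_j$.

\begin{theorem}[The stablest winner at small noise]\label{T:winner}
Fix $\Omega$, $\A$ and $\varepsilon>0$. There is $\rho_*<1$ such that, for every order-respecting noise with $\rho\ge\rho_*$, every sequence of anonymous neutral winner rules satisfies
\[
\liminf_{n\to\infty}\PP\bigl(F_n(X)\ne F_n(Y)\bigr)\ge(c_r-\varepsilon)\arccos\rho.
\]
For every order-respecting noise, electing the top candidate of the $s$-rule gives a limiting probability of at most $c_r\arccos\rho$.
\end{theorem}

Write $\Per$ for Gaussian perimeter. Milman and Neeman \cite{MN-bubble} proved that, for $d\ge r-1$, among partitions of $\R^d$ into $r$ sets $E_a$ of equal Gaussian measure, $\sum_a\Per(E_a)$ is minimized by the Voronoi cells of a regular simplex centered at the origin. Up to a Euclidean factor, these are the cells $E_a^*=\{z\in\R^r: z_a\text{ is largest}\}$. Gaussian integration by parts gives $\EE[\xi_a1_{E_a^*}(\xi)]=\Per(E_a^*)/\sqrt2$. So the theorem of Milman and Neeman reads
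\begin{equation}\label{E:bubble}
\frac1{\sqrt{2\pi}}\sum_a\Per(E_a)\ \ge\ \frac1{\sqrt{2\pi}}\sum_a\Per(E_a^*)=c_r.
\end{equation}
We pass between perimeter and noise by the rotation method used in \cite{Ledoux,KKO}.

\begin{proof}
Let $\xi,\zeta$ be independent standard Gaussian vectors, and put $\xi_\theta=\xi\cos\theta+\zeta\sin\theta$. The derivative of $\xi_\theta$ in $\theta$ is a standard Gaussian independent of $\xi_\theta$. Hence $\EE|g(\xi)-g(\xi_\theta)|\le\theta\sqrt{2/\pi}\,\EE|\nabla g|$ for smooth $g$. By approximation this holds for the indicators of the $E_a^*$, with $\Per$ in place of $\EE|\nabla g|$. Take half the sum over $a$, with $\theta=\arccos\rho$. The central limit theorem then gives the claim about the $s$-rule.

For the lower bound, use the decomposition in the proof of Theorem~\ref{T:unique}. Apply Lemma~\ref{L:limit} to the winning probabilities of the $r$ candidates, and apply the inequality \eqref{E:fiber} to each limit. By neutrality, every candidate has mean winning probability $1/r$ on almost every fiber over $W_0$. The fibers have dimension $d=\dim H\ge r-1$, which depends only on $\Omega$ and $\A$. It therefore suffices to prove the following.

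{\em Claim.} Let $\theta_k\downarrow0$, and let $\Phi^k=(\Phi^k_a)_{a\in\A}$ map $\R^d$ to the probability simplex, with $\EE\Phi^k_a=1/r$. Put $N_k=1-\sum_a\EE\,\Phi^k_a(\xi)\Phi^k_a(\xi_{\theta_k})$. Then $\liminf N_k/\theta_k\ge c_r$.

We may assume that $N_k/\theta_k$ converges to a finite limit. For probability vectors $x,y$ we have $\frac12\|x-y\|_1\le1-\sum_ax_ay_a$. The triangle inequality along the rotation then gives, for every integer $j\ge1$,
\begin{equation}\label{E:rotate}
\tfrac12\,\EE\|\Phi^k(\xi)-\Phi^k(\xi_{j\theta_k})\|_1\le jN_k.
\end{equation}
Define $T_\phi g(z)=\EE g(z\cos\phi+\zeta\sin\phi)$. Fix a small $\phi>0$ and take $j=\lceil\phi/\theta_k\rceil$. By \eqref{E:rotate}, for large $k$ the function $\Phi^k$ is within $O(\phi)$ in Gaussian $L^1$ of $T_{j\theta_k}\Phi^k$. The latter functions are uniformly bounded and uniformly Lipschitz, so they form a precompact family. As $\phi$ is arbitrary, a subsequence of $\Phi^k$ converges in $L^1$ to some $\Phi$. By Cauchy--Schwarz, $1-\sum_a\EE(\Phi_a^k)^2\le N_k\to0$. So $\Phi$ is the indicator of a partition $(E_a)$ into sets of measure $1/r$.

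Fix $\phi$ again and let $g=T_\phi\Phi^k_a$. Its first two derivatives are bounded independently of $k$, so Taylor expansion gives
\[
\EE|g(\xi)-g(\xi_{\theta_k})|=\theta_k\sqrt{2/\pi}\,\EE|\nabla g|+O(\theta_k^2).
\]
The left side is at most $\EE|\Phi^k_a(\xi)-\Phi^k_a(\xi_{\theta_k})|$. To see this, smooth the two arguments with an independent copy of the pair $(\xi,\xi_{\theta_k})$ and apply Jensen's inequality. Also $\nabla T_\phi\Phi_a^k\to\nabla T_\phi1_{E_a}$ pointwise and boundedly. So \eqref{E:rotate} with $j=1$ yields
\[
\lim_k\frac{N_k}{\theta_k}\ge\frac1{\sqrt{2\pi}}\sum_a\EE|\nabla T_\phi1_{E_a}|.
\]
Let $\phi\to0$. Lower semicontinuity of Gaussian total variation and \eqref{E:bubble} prove the claim.
\end{proof}

\subsection{Rules that use only head-to-head totals}

Call a rule {\em pairwise} if it depends only on the margins $\sum_ih_{ab}(x_i)$. Kemeny, Copeland, ranked pairs and Borda are all pairwise. The $s$-rule usually is not, and it varies with the noise. Within the pairwise class, one rule is optimal for all of the noises in Proposition~\ref{P:examples} at once.

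\begin{theorem}[Borda is the stablest pairwise rule]\label{T:borda}
Let ballots be complete, with $\A=\C$ and $m\ge3$. Suppose the noise is order-respecting and $K$ is positive semidefinite. Let $\rho_B$ be the correlation between a candidate's Borda scores on a voter's two ballots. Then neutral pairwise ranking rules satisfy
\[
\liminf_{n\to\infty}\Delta(F_n)\ge\binom m2\frac{\arccos\rho_B}{\pi}.
\]
The instability of the Borda rule converges to this value, and any sequence of neutral pairwise rules whose instability converges to it is asymptotic to Borda up to reversal.
\end{theorem}

The proof comes down to showing that the noise has larger expected Spearman correlation than expected Kendall correlation. An analogous inequality for positively dependent random variables is due to Cap\'era\`a and Genest \cite{CG}.

\begin{proof}
Take $\psi=h$, so that $W$ is the space of antisymmetric $m\times m$ matrices. It is the sum of the space $W_1$ of matrices $(z_a-z_b)$ and the space $W_2$ of matrices with zero row sums. These are nonisomorphic irreducible representations, namely the standard one and its exterior square. So the covariance and cross-covariance of $h$ are scalar on each.

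Write $h=B+R$ accordingly. If $a$ and $b$ have ranks $i$ and $j$, then $B_{ab}=2(j-i)/m$. Thus sorting the $W_1$-coordinates is the Borda rule, and $C=\rho_BI$ on $W_1$. On $W_2$ we have $C=\rho_RI$, where $\rho_R\ge0$ by semidefiniteness. By Proposition~\ref{P:gauss} and the central limit theorem, it remains to prove that $\rho_B>\rho_R$.

For $i<j$, let $u_{ij}$ be the expectation of $h_{ab}(Y_1)$ given $X_1=\sigma$, where $\sigma$ has $a,b$ in ranks $i,j$. By neutrality it depends only on $i$ and $j$. In the usual inner product on matrices,
\[
\rho_B=\frac{\EE\langle B(X_1),h(Y_1)\rangle}{\EE\langle B(X_1),h(X_1)\rangle}
=\frac{\sum_{i<j}(j-i)u_{ij}}{\sum_{i<j}(j-i)},
\qquad
\bar u:=\frac{\EE\langle h(X_1),h(Y_1)\rangle}{\EE\|h(X_1)\|^2}=\binom m2^{-1}\sum_{i<j}u_{ij}.
\]
Since $\bar u$ is a convex combination of $\rho_B$ and $\rho_R$ with positive weights, it is enough to show $\rho_B>\bar u$.

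Suppose $\sigma$ has $a,b,c$ in ranks $i<j<j+1$. Conditionally on $X_1=\sigma$,
\begin{equation}\label{E:widen}
u_{i,j+1}-u_{ij}=2\PP(b>a>c\text{ on }Y_1)-2\PP(c>a>b\text{ on }Y_1)\ge0,
\end{equation}
by (N2) for the pair $b,c$. Symmetrically, $u_{i-1,j}\ge u_{ij}$. Let $\bar u_k$ be the mean of $u_{i,i+k}$ over $i$. For $1\le i\le m-k-1$ we obtain
\[
u_{i,i+k+1}\ge\frac{(m-k-i)\,u_{i,i+k}+i\,u_{i+1,i+k+1}}{m-k},
\]
and summing over $i$ gives $\bar u_{k+1}\ge\bar u_k$. So $j-i$ and $\bar u_{j-i}$ are nonnegatively correlated over uniformly random pairs, which says that $\rho_B\ge\bar u$. Equality requires $\bar u_k$ to be constant.

In that case \eqref{E:widen} and its mirror image are always equalities. This forces $p(\sigma,\tau)=p(\sigma,\tau^{bc})$ whenever $\sigma,\tau\in\Omega_{bc}$ and the candidates $b,c$ are adjacent on $\sigma$ but not on $\tau$. Both kinds of ballot exist because $m\ge3$. So the graph in (N3) is disconnected, a contradiction.
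\end{proof}

\section{Which scores arise}\label{S:scores}

In this section $\A=\C$, and the noise is a walk as in Proposition~\ref{P:examples}(c). The operators $K=\EE e^{-TL}$ and $L$ have the same eigenspaces. By Theorem~\ref{T:spectral}, the optimal scores are therefore the unique strict scoring system with $Ls_a=\lambda s_a$, and $\rho=\EE e^{-\lambda T}$. In particular, they do not depend on how long the walk runs.

\subsection{Complete ballots}

Here a walk is specified by the rate $k_j>0$ at which ranks $j$ and $j+1$ are swapped.

\begin{proposition}
Every vector $s_1>\dots>s_m$ with sum zero gives the optimal scores for exactly one walk on complete ballots, up to a common factor in the rates. Its rates are
\[
k_j\ \propto\ \frac{s_1+\dots+s_j}{s_j-s_{j+1}}.
\]
\end{proposition}

\begin{proof}
The eigenvalue equation reads $k_j(s_j-s_{j+1})-k_{j-1}(s_{j-1}-s_j)=\lambda s_j$, with $k_0=k_m=0$. Taking partial sums shows that it is equivalent to $k_j(s_j-s_{j+1})=\lambda(s_1+\dots+s_j)$ for all $j<m$. The partial sums on the right are positive, so the rates are too.
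\end{proof}

Together with Theorem~\ref{T:unique}, this characterizes the strict scoring rules. Up to asymptotic agreement and reversal, they are exactly the anonymous neutral ranking rules that are stablest for some such walk.

\begin{example}
Borda corresponds to $k_j\propto j(m-j)$, so it is optimal when voters are least careful in the middle of the ballot. If all rates equal $1$, then
\[
s_j=\cos\frac{(2j-1)\pi}{2m},\qquad \lambda=2-2\cos\frac\pi m.
\]
This is Borda for $m=3$. For $m=4$ it is proportional to $(1,\sqrt2-1,1-\sqrt2,-1)$.

With unit rates and a short time $t$, a given pair is reversed with limiting probability about $\sqrt{2\lambda t}/\pi$. For Borda the constant $\lambda$ is replaced by $12/(m(m+1))$, and for the head-to-head majority between the two candidates it is replaced by $4/m$. With seven candidates, Borda thus reverses a pair about $4\%$ more often than the optimum, and majority about $70\%$ more often.
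\end{example}

\subsection{Partial and generalized ballots}

Now the walk is on $\G_m$ or $\WG_m$. We fix positive neutral rates for the swaps and merges, and let $\mu$ be any positive neutral distribution. The rates of the splits are then determined by reversibility. Varying $\mu$ changes how often voters truncate or tie.

Say that $\sigma$ has a {\em boundary at $j$}, for $0<j<m$, if some $j$ candidates are ranked strictly above all the others. A swap or merge {\em crosses} this boundary if it involves candidates from both sides.

\begin{proposition}
\begin{enumerate}
\item[(a)] Suppose that, for every ballot and each of its boundaries $j$, the sum of rate times length over the edges crossing that boundary is $j(m-j)/2$. Then Borda with the averaged convention is optimal for every $\mu$.
\item[(b)] For any fixed swap and merge rates, suppose one strict scoring system $s$ is optimal for every $\mu$. Then $s_a(\sigma)$ is the average of $s_a$ over the completions of $\sigma$.
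\end{enumerate}
\end{proposition}

\begin{proof}
(a) The centered averaged Borda score is $\beta_a=\frac12\sum_{c\ne a}h_{ac}$, which is a strict scoring system. Let $J$ be the set of candidates above a boundary $j$ of $\sigma$, and put
\[
\beta_J=\sum_{a\in J}\beta_a=\frac12\sum_{a\in J,\,c\notin J}h_{ac}.
\]
Then $\beta_J(\sigma)=j(m-j)/2$. An edge from $\sigma$ that crosses the boundary lowers $\beta_J$ by exactly its length, and every other edge leaves $\beta_J$ unchanged. So $L\beta_J(\sigma)=\beta_J(\sigma)$. The numbers $(L\beta_a-\beta_a)(\sigma)$ are constant on tied groups, sum to zero over $\C$, and sum to zero above each boundary. Hence they all vanish.

(b) No splits leave a complete ballot, so the equation $Ls_a=\lambda s_a$ at complete ballots shows that $\lambda$ does not depend on $\mu$. Let $\sigma$ have a tie, and let $\omega$ be the shape of one of its splits. Multiply the mass of $\omega$ by a constant and renormalize $\mu$. This multiplies the rates from $\sigma$ into $\omega$ by that constant, and leaves the other rates from $\sigma$ alone. Since $Ls_a(\sigma)$ cannot change, $s_a(\sigma)$ equals the mean of $s_a$ over the splits of $\sigma$ that have shape $\omega$. Each completion of $\sigma$ completes exactly one of these splits, so induction on the number of tied pairs finishes the proof.
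\end{proof}

On a bullet vote, pessimistic Borda separates the favorite from the others by $m-1$ points, while averaging over completions gives $m/2$. So for $m\ge3$ there are no swap and merge rates for which the pessimistic convention is optimal for every $\mu$.

\section{Conclusion}

A metric on ballots was introduced in \cite{DT} as a way to describe an election, but it also selects a way to count one. Under order-respecting errors, in either geometry, the stablest neutral ranking of a symmetric slate by a large electorate comes from adding up points for positions. The geometry and the voters' habits of truncation determine only which points to use. Since the optimal decisions on separate pairs are automatically transitive, requiring the output to be a ranking costs nothing in stability. Requiring Condorcet consistency does have a cost.

Several questions remain. Our result for a single winner holds only to leading order at small noise, and only among anonymous rules; at a fixed noise level the argument leads to the Gaussian partition problem of \cite{IM}. We measure the change in the output by $d_H$, and we do not know the optimum when it is measured by $d_B$ or when the output is a committee. Finally, our results cover Mallows noise in the metric $d_B$, but not general walks on the shortcut graph of \cite{DT}, which need not satisfy (N2).

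\end{document}
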